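# Median-Interpolation of Band-Limited Signals: A Critical Exponent at the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A band-limited signal of finite energy is determined by its point values, or by its block averages, taken at the Nyquist rate. In this paper we ask the same of its block medians, the functionals on which Donoho and Yu built their nonlinear pyramid transform. For real band-limited signals in $L^p$, $1<p<\infty$, we show that the Nyquist-rate medians have $\ell^p$ norm comparable to the norm of the signal, and can be prescribed arbitrarily in $\ell^p$. Whether they determine the signal depends on $p$. There is a critical exponent $1<p_*<1.888$ such that they do for $p<p_*$ and in general do not for $p>p_*$. In particular, a continuum of finite-energy signals can share all their medians. Any oversampling restores uniqueness, but recovery is Lipschitz stable in $L^2$ exactly when the rate exceeds twice the Nyquist rate.

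## 1. Introduction

Let $PW^p_\sigma$ be the space of real functions in $L^p(\mathbb R)$ with spectrum in $[-\sigma,\sigma]$. Throughout, $1<p<\infty$ and $0<\sigma\le\pi$. One measurement is taken on each block $I_k=[k-\frac12,k+\frac12]$, so $\sigma=\pi$ corresponds to the Nyquist rate.

By the sampling theorem, $f\mapsto(f(k))$ is an isomorphism of $PW^p_\pi$ onto $\ell^p$. The same holds for block averages, because the Fourier transform of $1_{I_0}$ has no zero in $[-\pi,\pi]$. These facts are the infinite-degree counterparts of Lagrange interpolation and average-interpolation.

To cope with impulsive noise, Donoho and Yu [2, 3] replaced averages by medians, and based a refinement scheme on polynomials with prescribed block medians. In this paper we ask whether their procedure also has a sampling theorem. That is, we study the nonlinear map

$$Mf=\big(\operatorname{med}(f|I_k)\big)_{k\in\mathbb Z},\qquad f\in PW^p_\sigma .$$

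The finite-degree theory suggests a simple answer. Goodman and Yu [4] proved that the median-interpolating polynomial exists and is unique in every degree, and Pang and Yu [9] extended this to other M-estimators. Smoothness and stability of the quadratic scheme are studied in [8, 12, 6]. For band-limited signals there is a linear theory of sampling by local averages [5, 10], but we know of no treatment of medians.

We first show that $M$ maps $PW^p_\pi$ onto $\ell^p$, with $\|Mf\|_p\asymp\|f\|_p$ (Theorem 1). For a linear map this would give uniqueness and stability. For medians it gives neither:

- at the Nyquist rate, $M$ is injective for $p$ near $1$, but not for $p\ge1.888$, and so not for $p=2$ (Theorem 2);
- $M$ is injective on $PW^2_\sigma$ exactly when $\sigma<\pi$ (Theorem 2);
- its inverse on the image of $PW^2_\sigma$ is Lipschitz exactly when $\sigma<\pi/2$ (Theorem 3).

We do not determine the exact critical exponent, or what happens at it.

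## 2. Block Medians as Point Samples

In this section we describe the mechanism behind the proofs: medians are point samples at nodes that depend on the signal.

Let $f,g$ be continuous on a block $I$. The median of $f$ is the unique $m$ for which $\{f>m\}$ and $\{f<m\}$ both have measure at most $\frac12$. It is monotone in $f$ and commutes with affine changes of the values.

**[M1]** *There is $\xi\in I$ with $\operatorname{med}f-\operatorname{med}g=(f-g)(\xi)$.* Indeed, the difference lies between the extreme values of $f-g$.

**[M2]** *If $\operatorname{med}f=\operatorname{med}g=m$, then $f-g$ has a zero in the interior of $I$.* Otherwise, say, $f>g$ there. Then $\{f\le m\}$ and $\{g\ge m\}$ are disjoint, relatively closed subsets of the interior, each of measure at least $\frac12$. They must cover it, contradicting connectedness.

**[M3]** *Every closed subinterval of length $\frac12$ contains a point where $f=\operatorname{med}f$.* Otherwise $f-\operatorname{med}f$ has a strict sign on a slightly longer subinterval.

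Call $P\in C^1(I)$ *regular* if $P-\operatorname{med}P$ has just one or two zeros, all simple and interior. A single zero is the midpoint $x_0$, and then we put $\Lambda(H)=H(x_0)$. Two zeros have the form $x_1,x_1+\frac12$, and then we put

$$\Lambda(H)=\frac{H(x_1)+\tau H(x_1+\frac12)}{1+\tau},\qquad \tau=\left|\frac{P'(x_1)}{P'(x_1+\frac12)}\right| .$$

**[M4]** *If $P$ is regular, then for each $\gamma>0$ there is $\kappa>0$ such that*

$$|\operatorname{med}(F+H)-\operatorname{med}F-\Lambda(H)|\le\gamma\|H\|_{C^1}\quad\text{whenever }\|F-P\|_{C^1},\ \|H\|_{C^1}\le\kappa .$$

For $F$ near $P$, the median is $F(x_0)$ in the first case. In the second it is $F(y)$, where $y$ is the solution near $x_1$ of $F(y)=F(y+\frac12)$. The two slopes of $P$ have opposite signs, so the implicit function theorem applies. It shows that the median is continuously differentiable near $P$, with derivative $\Lambda$ at $P$.

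### 2.1 Choice of Nodes

A *node sequence* is a sequence $\xi_k=k+\delta_k\in I_k$. Call it *balanced* if $\xi_{k+1}-\xi_k\ge\frac14$ for all $k$ and $|\sum_{k=a}^b\delta_k|\le1$ for all $a\le b$.

**Lemma 1.** *Let $f$ be continuous on $\mathbb R$. For each $n$ there is a balanced sequence with $f(\xi_k)=\operatorname{med}(f|I_k)$ for $|k|\le n$ and $\xi_k=k$ for $|k|>n$. There is also one with $f(\xi_k)=\operatorname{med}(f|I_k)$ for all $k$.*

*Proof.* Put $S_{-n-1}=0$. For $k=-n,\dots,n$, use [M3] to choose a point where the median is attained, with

$$\delta_k=-\tfrac12S_{k-1}+e_k,\qquad |e_k|\le\tfrac14,$$

and put $S_k=S_{k-1}+\delta_k=\frac12S_{k-1}+e_k$. Inductively $|S_k|\le\frac12$, so each search interval lies in its block and the sums are bounded as required. Also $\delta_{k+1}-\delta_k=-\frac12\delta_k+e_{k+1}-e_k\ge-\frac34$. Setting $\delta_k=0$ for $|k|>n$ preserves both conditions. For the last assertion, take a coordinatewise convergent subsequence as $n\to\infty$. ∎

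With any node sequence we associate

$$G(z)=(z-\xi_0)\prod_{k\ge1}\Big(1-\frac z{\xi_k}\Big)\Big(1-\frac z{\xi_{-k}}\Big),\qquad \log w_n=\sum_{k\ne0,n}\delta_k\Big(\frac1{k-n}-\frac1k\Big).$$

The product converges on compact sets, uniformly in the sequence. Summing absolute values gives $|\log w_n|\le2\log(1+|n|)+C$.

**Lemma 2.** *With absolute constants,*

$$|G(z)|\asymp w_n\,|z-\xi_{n-1}|\,|z-\xi_n|\,|z-\xi_{n+1}|\qquad(|z-n|\le1).\tag{1}$$

*For balanced sequences, moreover, $|G'(\xi_n)|\asymp1$, and $|G(z)|\asymp e^{\pi|\operatorname{Im}z|}$ when $|\operatorname{Im}z|\ge1$.*

*Proof.* Compare $G$ with the product for $\pi^{-1}\sin\pi z$. The ratio of the $k$th factors is

$$\frac{1+\delta_k/(k-z)}{1+\delta_k/k},$$

with no denominator when $k=0$. If $|k-z|\ge1$, the logarithm of the numerator is $\delta_k/(k-z)+O(|k-z|^{-2})$. That of the denominator is $\delta_k/k+O(k^{-2})$.

For $|z-n|\le1$ and $|k-n|\ge2$, replacing $z$ by $n$ costs $O((k-n)^{-2})$. Keeping the other three factors, and using $|\sin\pi z|\asymp\prod_{|k-n|\le1}|z-k|$, gives (1).

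For a balanced sequence, summation by parts bounds $\sum_{k\ne n}\delta_k/(k-n)$ for every $n$, and $\sum_k\delta_k/(k-z)$ for $|\operatorname{Im}z|\ge1$. Together with (1) and the separation, this gives the remaining claims. ∎

Suppose the sequence is odd, that is, $\xi_{-k}=-\xi_k$. Then $G$ is odd, $G'(0)=1$, and $|G(z)|\le|z|\cosh\pi|z|$. For $n\ge1$,

$$\log w_n=-\sum_{k\ge1}\delta_k\Big(\frac1k-\frac1{k+n}\Big)-\sum_{0<k<n}\delta_k\Big(\frac1k+\frac1{n-k}\Big)+\sum_{k>n}\delta_k\Big(\frac1{k-n}-\frac1k\Big).\tag{2}$$

All three kernels are positive. If $\delta_k$ is replaced by an eventually periodic sequence of mean $a$, summation by parts shows that the three sums are $a\log n$, $2a\log n$ and $a\log n$, up to $O(1)$.

## 3. Band-Limited Median-Interpolation

We use the standard inequalities of Bernstein and Plancherel–Pólya [7]. For $f\in PW^p_\sigma$, and also for complex-valued $f$,

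$$\|f'\|_p\le\sigma\|f\|_p,\qquad \|f(\cdot+iy)\|_p\le e^{\sigma|y|}\|f\|_p,\qquad |f(x+iy)|\le \frac{Ce^{\sigma|y|}\|f\|_p}{(1+|y|)^{1/p}}.\tag{3}$$

**Theorem 1.** *For $1<p<\infty$, $M$ maps $PW^p_\pi$ onto $\ell^p$, and there is $c_p>0$ such that*

$$c_p\|f\|_p\le\|Mf\|_p\le(1+\pi)\|f\|_p\qquad(f\in PW^p_\pi).$$

*Proof.* The upper bound follows from (3) and

$$\max_{I_k}|f|\le\|f\|_{L^p(I_k)}+\|f'\|_{L^p(I_k)}.\tag{4}$$

Let $\xi$ be balanced. By Lemma 2, $G$ is a sine-type function of type $\pi$ with separated zeros. Levin's interpolation theorem [7, Lecture 22] then gives, for every $f\in PW^p_\pi$,

$$f(z)=G(z)\sum_k\frac{f(\xi_k)}{G'(\xi_k)(z-\xi_k)} .$$

For $x\in I_n$, the kernel $1/(x+i-\xi_k)$ is bounded when $k=n$, and equals $1/(n-k)+O((n-k)^{-2})$ otherwise. The discrete Hilbert transform is bounded on $\ell^p$. Hence Lemma 2 and (3) give

$$\|f\|_p\le e^\pi\|f(\cdot+i)\|_p\le C_p\|(f(\xi_k))\|_p,\tag{5}$$

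with $C_p$ independent of $\xi$. Lemma 1 now yields the lower bound.

For existence, let $V_n$ be the span of $\sin\pi(x-k)/(x-k)$, $|k|\le n$, and let $M_n:V_n\to\mathbb R^{2n+1}$ record the medians for $|k|\le n$. Members of $V_n$ vanish at all other integers. So the first part of Lemma 1 and (5) give $\|f\|_p\le C_p\|M_nf\|_p$ on $V_n$. The map $M_n$ is therefore continuous, odd and proper. By Borsuk's theorem it has odd degree, so it is onto.

Given $m\in\ell^p$, choose $f_n\in V_n$ with medians $m_k$ for $|k|\le n$. Then $\|f_n\|_p\le C_p\|m\|_p$. By (3) and Fatou's lemma, a subsequence converges locally uniformly to some $f\in PW^p_\pi$. By [M1], $Mf=m$. ∎

## 4. Uniqueness

Put $r=2-1/\sqrt3$, and define $\beta\in(0,\frac12)$ and $p_1$ by

$$\sin\frac{\pi\beta}3=r\sin\Big(\frac\pi6-\frac{\pi\beta}3\Big),\qquad p_1=\frac3{1+2\beta}.\tag{6}$$

Since $r>1$, we have $\beta>\frac14$ and $p_1<2$. Numerically, $\beta=0.2946\ldots$ and $p_1=1.8877\ldots$.

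**Theorem 2.**

*(a) If $\sigma<\pi$, then $M$ is injective on $PW^p_\sigma$ for every $1<p<\infty$.*

*(b) There is $p_0>1$ such that $M$ is injective on $PW^p_\pi$ for $1<p<p_0$.*

*(c) If $p_1<p<\infty$, there are $f\in PW^p_\pi$, of bandwidth strictly less than $\pi$, and a continuum of distinct $g\in PW^p_\pi$ with $Mg=Mf$.*

The spaces $PW^p_\pi$ increase with $p$. So there is a critical exponent $p_*\in(1,p_1]$ such that $M:PW^p_\pi\to\ell^p$ is a bijection for $1<p<p_*$ and is not injective for $p>p_*$.

### 4.1 Oversampled Signals

*Proof of (a).* Suppose $f,g\in PW^p_\sigma$, with $\sigma\le\pi$, have the same medians, and $h=f-g\ne0$. By [M2], $h$ has a zero $\xi_k=k+\delta_k$ interior to each block.

Apply Jensen's formula on $|z|=n$. By Stirling's formula, these zeros contribute at least $2n-\sum_{0<|k|\le n}\delta_k/k-O(1)$. By (3), the mean of $\log|h|$ is at most $2\sigma n/\pi-p^{-1}\log n+O(1)$. Hence

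$$\sum_{0<|k|\le n}\frac{\delta_k}k\ \ge\ 2\Big(1-\frac\sigma\pi\Big)n+\frac1p\log n-O(1).\tag{7}$$

The left side is at most $1+\log n$, so $\sigma=\pi$. ∎

This classical argument (cf. [13]) gives more when $\sigma=\pi$. Any further zero of $h$, counted with multiplicity, would add $\log n$ to the right side of (7), which is impossible. So $h=ce^{az}G$ by Hadamard's theorem, with $a$ real. Since $h$ is bounded on $\mathbb R$ and $w_n\ge c'(1+|n|)^{-2}$, (1) forces $a=0$. Thus

$$h=cG.\tag{8}$$

### 4.2 Exponents Near One

By (7), non-uniqueness for $p$ near $1$ requires most zeros to lie near the outer ends of their blocks. We show that such a block usually needs two critical points of $g$, whereas on average only one is available.

*Proof of (b).* Keep $f,g,h$ as above, with $\sigma=\pi$. By Theorem 1 neither $f$ nor $g$ is zero, so neither is constant. Let $c_j$ be the complex zeros of $g'$, with multiplicity. Since $g'$ is bounded on $\mathbb R$ and has type at most $\pi$, the Cartwright–Levinson theorem [7, Lecture 17] gives

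$$\#\{j:|c_j|\le R\}\le(2+o(1))R.\tag{9}$$

**Step 1: most blocks have bounded growth.** The idea here is that of Donnelly and Fefferman [1]. Call $I_k$ *tame* if it contains a point $x$ with

$$|g'(x+z)|\le|g'(x)|\exp(\lambda|z|+\lambda^2|z|^2/2)\qquad(z\in\mathbb C).\tag{10}$$

We claim that, for an absolute $\lambda$ and all large $R$, at most $R/4$ blocks with $|k|\le R$ are not tame.

By Hadamard's factorization and $|(1+w)e^{-w}|\le e^{|w|^2/2}$, (10) holds if

$$|g''(x)/g'(x)|\le\lambda\qquad\text{and}\qquad\sum_j|x-c_j|^{-2}\le\lambda^2.$$

For large $R$ and $|x|\le2R$, Landau's lemma on logarithmic derivatives [11, §3.9, Lemma α], applied in $|z|\le8R$ after dividing out any zero at the origin, gives

$$\Big|\frac{g''(x)}{g'(x)}-\sum_{|c_j|\le4R}\frac1{x-c_j}\Big|\le C$$

with $C$ absolute. Also $\sum_{|c_j|>4R}|x-c_j|^{-2}=O(1/R)$.

At most $9R$ zeros have $|c_j|\le4R$, and they are symmetric about $\mathbb R$. Over these zeros, $\sum1/(x-c_j)$ is $\pi$ times the Hilbert transform of a sum of Poisson kernels and point masses, of total mass at most $9R$. Likewise, $(\sum|x-c_j|^{-2})^{1/2}$ is at most a constant times the Hardy–Littlewood maximal function of the counting measure of the points $\operatorname{Re}c_j$.

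Both operators have weak type $(1,1)$. So for large $\lambda$, (10) fails on a subset of $[-2R,2R]$ of measure at most $CR/\lambda$. This proves the claim.

**Step 2: a zero near the end needs two critical points.** We claim that there is an absolute $\eta_0>0$ with the following property. If $I_k$ is tame and $\delta_k>\frac12-\eta_0$, then $g'$ has at least two zeros in the disc $|z-k-\frac18|<\frac12$.

Consider a tame block with $\delta_k>\frac12-\eta$, where $\eta<\frac1{16}$, and translate it to $I_0$. Let $m$ be the common median and $K$ the maximum of $|g'|$ on the block. Put $u=\pm(g-m)/K$ and $v=\pm h/K$, with the common sign chosen so that $v>0$ to the left of its zero. By (8) and (1), there is $W>0$ such that

$$v\ge W\ \text{ on }[-\tfrac38,\tfrac38],\qquad |v|\le C\eta W\ \text{ on }[\tfrac12-\eta,\tfrac12].$$

Both $u$ and $u+v$ are nonconstant analytic functions with median zero, so each is positive on exactly half of $I_0$. Therefore the subsets

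$$U=\{u\le0<u+v\},\qquad V=\{u+v\le0<u\}$$

of $I_0$ have equal measure.

The set $U$ contains $\{|x|\le\frac38:-W<u\le0\}$. If $u>-W$ throughout $[-\frac38,\frac38]$, this has measure at least $\frac14$. Otherwise $u$ takes both values $-W$ and $0$ there, by [M3], and $|u'|\le1$ gives measure at least $W$. On the other hand,

$$V\subset\{x\in[\tfrac12-\eta,\tfrac12]:\ 0<u(x)\le C\eta W\}.\tag{11}$$

It follows that $W\le|V|\le\eta$.

If the claim were false, there would be counterexamples with $\eta\to0$, where $f,g,k$ may all vary. By (10), a subsequence of the functions $u$ converges locally uniformly on $\mathbb C$ to a nonconstant $u_\infty$.

Since $V\ne\emptyset$, (11) gives $u_\infty(\frac12)=0$. If $u_\infty'(\frac12)\ne0$, then (11) gives $|V|=O(\eta W)$, contradicting $|V|\ge W$. So $u_\infty'(\frac12)=0$. By [M3], $u_\infty$ also vanishes in $[-\frac14,\frac14]$, and Rolle's theorem gives a second critical point in $(-\frac14,\frac12)$. Hurwitz's theorem now contradicts the choice of counterexamples.

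**Step 3: counting.** Call $k\ne0$ *extreme* if $\operatorname{sign}(k)\delta_k>\frac12-\eta_0$. Apply Step 2 for $k>0$ and its mirror image for $k<0$. The discs are disjoint, so by (9) at most $(1+o(1))R$ blocks with $|k|\le R$ are both tame and extreme. By Step 1, at least $R/2$ of the indices $0<|k|\le R$ are not extreme, for all large $R$. Partial summation gives

$$\sum_{0<|k|\le n}\delta_k/k\le(1-\eta_0/2)\log n+O(1).$$

Comparison with (7) shows that $p\ge p_0:=(1-\eta_0/2)^{-1}$. ∎

### 4.3 Finite Energy: Uniqueness Fails

By (7), a counterexample in $L^2$ needs zeros displaced outward by at least $\frac14$ on average, the constant of Kadec and Levinson [13]. We use a pattern of three blocks with displacements $\beta,\frac12,0$. Their mean is about $0.265$.

*Proof of (c).* Fix $\alpha$ and $0<\eta<\frac1{10}$ with

$$1/p<\alpha\le(1+2\beta)/3-16\eta,$$

and put $L=\lceil5/\eta\rceil$.

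**Step 1: the pattern.** Write $t=\pi x/3$. For small $\varepsilon\ge0$ let

$$P(x)=\sin^3t+A\sin t\cos^2t+B\cos^3t,$$

where $A,B$ are determined by

$$P(-\varepsilon)=P(\tfrac12-\varepsilon),\qquad P(1-\varepsilon)=P(\tfrac32-\varepsilon).$$

At $\varepsilon=0$ these equations read $1+3A=(8-3\sqrt3)B$ and $\sqrt3A+B=8-3\sqrt3$. The system is nonsingular, so $A,B$ depend continuously on $\varepsilon$. At $\varepsilon=0$ we find

$$A=\frac{36\sqrt3-51}{13},\qquad B=\frac{12\sqrt3-4}{13},\qquad \Big|\frac{P'(0)}{P'(\frac12)}\Big|=\frac{36\sqrt3-51}{15\sqrt3-18}=r .$$

For every $\varepsilon$ we have $P(x+3)=-P(x)$ and $P'(\frac32)=0$. Rolle's theorem gives critical points in $(-\varepsilon,\frac12-\varepsilon)$ and $(1-\varepsilon,\frac32-\varepsilon)$. As $P$ has degree three in $t$, there are no others modulo $3$.

Hence, for small $\varepsilon>0$, $P$ is regular on every block. Its functional $\Lambda_k$ on $I_k$ depends on $k$ modulo $3$ as follows.

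- For $k\equiv0$, the nodes are $k-\varepsilon$ and $k+\frac12-\varepsilon$, and $\tau\to r$ as $\varepsilon\to0$.
- For $k\equiv1$, the nodes are again $k-\varepsilon$ and $k+\frac12-\varepsilon$, and $\tau\to\infty$.
- For $k\equiv2$, $P$ is monotone and $\Lambda_k(H)=H(k)$.

Put $\xi_k^*=k+\beta$, $k+\frac12$, $k$ in the three cases.

**Step 2: a box of node sequences.** Let $\Gamma$ be any union of triples $\{3i,3i+1,3i+2\}$ with $i\ge1$. We choose it in Step 3, and nothing in this step depends on the choice. Set

$$\rho_k=\max\big(\eta,\ (3/4)^{\operatorname{dist}(k,\,\mathbb Z\setminus\Gamma)/L}\big).$$

For $k\in\Gamma$, let $J_k=I_k\cap[\xi_k^*-d_k,\xi_k^*+d_k]$, where $d_k=\rho_k$ if $k\equiv0$ and $d_k=\eta$ otherwise. For other $k\ge1$, let $J_k=I_k$.

Let $X$ be the set of odd node sequences with $\xi_k\in J_k$ for all $k\ge1$. Every $\xi\in X$ satisfies $|\xi_j-\xi_j^*|\le\rho_j$ for all $j\in\mathbb Z$.

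For $\xi\in X$ and $k\ge1$, write $(-1)^kG(x)=(x-\xi_k)H_k(x)$, so that $H_k\ge0$ on $I_k$. By (1) and Cauchy's estimate, both $G$ and $H_k$ have $C^1(I_k)$ norm at most $Cw_k$. For $k\in\Gamma$ with $k\equiv0,1$, we have $\xi_{k+1}\ge k+1-\eta$, so $H_k\asymp w_k$ on $[k-\frac14,k+\frac12]$. For $k\equiv2$, we have $H_k(k)\asymp w_k$. Thus, for $k\in\Gamma$,

$$(-1)^k\Lambda_k(G)=(b_k-\xi_k)\Lambda_k(H_k),\qquad \Lambda_k(H_k)\ge cw_k,\qquad b_k:=\frac{\Lambda_k(xH_k)}{\Lambda_k(H_k)} .\tag{12}$$

We claim that, for $\varepsilon$ small depending only on $\eta$,

$$|b_k-\xi_k^*|\le d_k-\eta/10\qquad(k\in\Gamma,\ \xi\in X).\tag{13}$$

Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $\Gamma$, $k$ and $\xi$. If $k\equiv2$, then $b_k=\xi_k^*$. If $k\equiv1$, then $b_k=\xi_k^*+o(1)$. If $k\equiv0$, then

$$b_k=k+\frac{Y(\xi)}{2(1+Y(\xi))}+o(1),\qquad Y(\xi)=r\prod_{j\ne k}\frac{k+\frac12-\xi_j}{k-\xi_j},$$

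where the product is taken symmetrically.

The points $\xi_j^*$ are the zeros of $\sin(t-\pi\beta/3)\sin(t-\pi/2)\sin(t-2\pi/3)$. By (6), the ratio of the values of this function at $x=k+\frac12$ and $x=k$ is $-1/r$. The sine product therefore gives $Y(\xi^*)=\beta/(\frac12-\beta)$, and for this value $Y/(2(1+Y))=\beta$.

Now move each $\xi_j^*$ to $\xi_j$. Throughout the motion, the node with index $k\pm i$ stays at distance at least $i/2$ from $[k,k+\frac12]$. So the derivative of $\log Y$ with respect to that node has modulus at most $2/i-2/(i+1)$. Since $\rho_{k\pm i}\le\frac43\rho_k$ for $i\le L$, and $\rho_j\le1$ always,

$$|\log Y(\xi)-\log Y(\xi^*)|\le\sum_{i\ge1}\Big(\frac2i-\frac2{i+1}\Big)(\rho_{k-i}+\rho_{k+i})\le\frac{16}3\rho_k+\frac4L .$$

The function $Y/(2(1+Y))$ is $\frac18$-Lipschitz in $\log Y$. Hence $|b_k-\xi_k^*|\le\frac23\rho_k+\frac\eta{10}+o(1)$. Fix $\varepsilon>0$ so that all the $o(1)$ terms are at most $\eta/10$ in modulus. Since $\rho_k\ge\eta$, this proves (13).

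For $f\in C^1(\mathbb R)$ and $s>0$, define

$$\Phi_k(\xi)=(-1)^k\big[\operatorname{med}(f+sG|I_k)-\operatorname{med}(f|I_k)\big].$$

Take $\gamma$ with $C\gamma<c\eta/10$. Let $\kappa$ be given by [M4] for $P$; one value serves for all blocks, by periodicity. Suppose that

$$\|k^\alpha f-P\|_{C^1(I_k)}\le\kappa,\qquad \|sk^\alpha G\|_{C^1(I_k)}\le\kappa\qquad(k\in\Gamma,\ \xi\in X).\tag{14}$$

Then, for every $k\ge1$,

$$\Phi_k\ge0\text{ when }\xi_k=\min J_k,\qquad \Phi_k\le0\text{ when }\xi_k=\max J_k.\tag{15}$$

Indeed, if $\xi_k$ is an endpoint of $I_k$, then $G$ has one sign on $I_k$, and (15) follows from monotonicity of the median. Otherwise $k\in\Gamma$ and $\xi_k=\xi_k^*\pm d_k$. In that case (15) follows from (12), (13) and [M4], with $F=k^\alpha f$ and $H=sk^\alpha G$.

**Step 3: a band-limited signal that follows the pattern.** Write $P(x)=\operatorname{Re}(a_1e^{i\pi x/3}+a_3e^{i\pi x})$. To attach a decaying envelope, we must first lower the top frequency.

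Runge's theorem, applied to $1/w$, gives a polynomial $Q$ with $Q(0)=0$ and with $|Q-1|+|Q'|$ as small as we please on the arc $\{e^{-2\pi iy}:\eta\le y\le1-\eta\}$. For $N>\deg Q$ a multiple of $3$, put

$$T(x)=\operatorname{Re}\big(a_1e^{i\pi x/3}+a_3e^{i\pi x}Q(e^{-2\pi ix/N})\big).$$

Its frequencies have modulus at most $\pi-2\pi/N$. Choose $Q$ so that, for all such $N$,

$$\|T-P\|_{C^1}\le\kappa/2\quad\text{on each interval }E_l=[(l+\eta)N,(l+1-\eta)N].$$

Let $\Gamma$ consist of the triples whose blocks all lie in some $E_l$ with $l\ge l_0$. Then $\rho_k$ is eventually $N$-periodic. Its mean does not depend on $l_0$ and is at most $3\eta+O(L/N)$. Fix $N$ so that the mean is at most $4\eta$.

Let $\psi$ be a real Schwartz function with integral one and spectrum in $[-\pi/N,\pi/N]$, and put $\varphi=\psi*(x^{-\alpha}1_{x\ge1})$. As $x\to+\infty$, we have $x^\alpha\varphi(x)\to1$ and $x^\alpha\varphi'(x)\to0$. Both $\varphi$ and $\varphi'$ decay rapidly at $-\infty$. Define

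$$f(x)=\varphi(x)T(x)-\varphi(-x)T(-x).$$

This function is odd and, since $\alpha p>1$, belongs to $PW^p_{\pi-\pi/N}$. For $l_0$ large it satisfies the first half of (14).

For $k\ge1$, the displacement $\delta_k$ differs by at most $\rho_k$ from a periodic sequence of mean $(1+2\beta)/6$. So (2) gives, uniformly on $X$,

$$\log w_n\le\big(-(1+2\beta)/3+16\eta\big)\log n+O(1)\le-\alpha\log n+O(1).$$

By (1), $G\in PW^p_\pi$, and the second half of (14) holds for all small $s$.

**Step 4: solving the equations.** Fix such an $s$. The set $X$ is compact in the product topology, and each $\Phi_k$ is continuous on it. Freeze the coordinates beyond $n$. By (15), the Poincaré–Miranda theorem gives a point where $\Phi_1=\dots=\Phi_n=0$. A limit point as $n\to\infty$ satisfies $\Phi_k=0$ for all $k\ge1$.

For the corresponding $G$, the function $g_s=f+sG$ has the same medians as $f$ on every $I_k$ with $k\ge1$. Both functions are odd, so the same holds for $k\le0$. Finally $g_s'(0)=f'(0)+s$, so the functions $g_s$ are distinct. ∎

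## 5. Stable Recovery via Fixed Point Iteration

We now consider recovery from noisy medians, with $p=2$. Donoho and Yu [2] compute median-interpolating polynomials by repeatedly adding the residual. Here is a band-limited version. Let $\Pi$ be the orthogonal projection onto $PW^2_\sigma$, and let $\mathcal Sm=\sum_km_k1_{I_k}$.

**Algorithm** $\hat f=$ BandMedianInterp$(m)$.

1. *Input.* A sequence $m\in\ell^2$ of observed medians.
2. *Initialization.* Set $f_0=0$.
3. *Iteration.* Set $f_{j+1}=f_j+\Pi\mathcal S(m-Mf_j)$.
4. *Output.* $\hat f=\lim f_j$.

The convergence proof is Gröchenig's argument for irregular samples [5], combined with [M1]. It allows the nodes to lie anywhere in their blocks, so Lemma 1 might suggest that it is wasteful. Part (b) shows that its range of $\sigma$ is optimal for any Lipschitz recovery method.

**Theorem 3.** *(a) If $q=2\sigma/\pi<1$, then*

$$(1-q)\|f-g\|_2\le\|Mf-Mg\|_2\le(1+q)\|f-g\|_2\qquad(f,g\in PW^2_\sigma).$$

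*The algorithm then converges geometrically with ratio $q$, and $\|\hat f-f\|_2\le\|m-Mf\|_2/(1-q)$ for every $f\in PW^2_\sigma$.*

*(b) If $\sigma\ge\pi/2$, there is no constant $K$ with $\|f-g\|_2\le K\|Mf-Mg\|_2$ for all $f,g\in PW^2_\sigma$.*

*Proof.* (a) Let $h=f-g$. By [M1], $(Mf-Mg)_k=h(\xi_k)$ for some $\xi_k\in I_k$. Wirtinger's inequality on each side of $\xi_k$ gives $\|h-h(\xi_k)\|_{L^2(I_k)}\le\frac2\pi\|h'\|_{L^2(I_k)}$. Summing squares and using (3), we obtain

$$\|h-\mathcal S(Mf-Mg)\|_2\le q\|h\|_2 .$$

Since $\mathcal S$ is an isometry, the two-sided bound follows. Applying $\Pi$ shows that the iteration map is a $q$-contraction. It moves $f$ by at most $\|m-Mf\|_2$, which gives the error bound.

(b) Suppose $K$ exists. We first show that, for arbitrary points $y_k\in I_k$,

$$\|h\|_2^2\le K^2\sum_k|h(y_k)|^2\qquad(h\in PW^2_{\pi/2}).\tag{16}$$

Fix $h$, $n$ and $\gamma>0$. On each block with $|k|\le n$, choose a $C^1$ function that equals $1$ near both ends and has exactly two zeros, simple and $\frac12$ apart. Place one zero near $y_k$, and make the slope there much smaller than at the other. This function is regular, and we can arrange $|\Lambda_k(h)-h(y_k)|<\gamma$.

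The pieces join to a $C^1$ function on $[-n-\frac12,n+\frac12]$. It can be approximated there in $C^1$ by some $f\in PW^2_{\pi/2}$: multiply an approximating polynomial by a wide dilate of a band-limited Schwartz function equal to $1$ at the origin.

Apply the assumed inequality to $f+sh$ and $f$, and let $s\to0$. Using [M4] for $|k|\le n$ and [M1] elsewhere, we get

$$\|h\|_2^2\le K^2\sum_{|k|\le n}(|h(y_k)|+2\gamma)^2+K^2\sum_{|k|>n}\max_{I_k}|h|^2 .$$

Let $\gamma\to0$ and then $n\to\infty$. The last sum tends to zero by (4), which proves (16).

Now let neighbouring points coincide: take $y_0=0$ and $y_{\pm(2j-1)}=y_{\pm2j}=\pm(2j-\frac12)$ for $j\ge1$. This is a dilate of the classical borderline example for Kadec's theorem [13]. For $0<d<\frac14$, define

$$h(2x)=\prod_{j\ge1}\Big(1-\frac{x^2}{(j-d)^2}\Big).$$

By (1) and (2), $|h(2x)|\asymp j^{2d-1}|x-j+d|$ for $x\in I_j$, $j\ge1$, uniformly in $d$. Hence $h\in PW^2_{\pi/2}$. With $Z_d=\sum_{j\ge1} j^{4d-2}$, inequality (16) gives

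$$cZ_d\le K^2\big(1+C(\tfrac14-d)^2Z_d\big).$$

This is false for $d$ near $\frac14$, since $Z_d\to\infty$. ∎
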